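# When Does More Smoothing Reduce the Variance? An Exact Study of Local Polynomial Regression with Application to Bandwidth Selection

Claude

*Autonomous unpublished manuscript*

**Abstract**

Bandwidth selection presumes that a larger bandwidth lowers the variance and raises the bias. We ask whether this holds conditionally on the design, for the local polynomial estimator of order $p$ of a $\nu$th derivative, with constant error variance and a symmetric unimodal kernel.

On designs that lie on one side of the estimation point or are symmetric about it, the exact variance is nondecreasing in $p$. It is also nonincreasing in the bandwidth under a likelihood ratio condition, which every log-concave kernel satisfies and which is necessary for one-sided designs. Under the same condition the absolute bias is nondecreasing in the bandwidth, provided that the $(p+1)$th derivative of the regression function keeps its sign and, for symmetric designs, that $p-\nu$ is odd.

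For $\nu<p$, the variance is nonincreasing on *all* designs if and only if the kernel is, up to scale, uniform or of the form $1/(1+|u|^\gamma)$. For the Epanechnikov and Gaussian kernels, among others, enlarging the bandwidth can multiply the variance by an arbitrarily large factor. Consequences for bandwidth selection are given.

*Abbreviated title*: Monotonicity of exact bias and variance.

*AMS subject classification.* Primary 62G08. Secondary 62J05, 42C05.

*Key words and phrases*: Boundary point, conditional variance, covariance inequality, interlacing, local polynomial fitting, variable bandwidth.

# 1 Introduction

Consider observations $Y_i=m(X_i)+\sigma(X_i)\varepsilon_i$, $i=1,\dots,n$. Given the design $X_1,\dots,X_n$, the errors are uncorrelated with mean zero and variance one. All expectations below are conditional on the design, which may be any finite collection of points, with repetitions allowed.

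Fix a point $x_0$, a kernel $K$ and a bandwidth $h$, and put $u_i=X_i-x_0$ and $w_i=K(u_i/h)$. The local polynomial fit of order $p$ minimizes

$$\sum_{i=1}^n w_i\Big(Y_i-\sum_{j=0}^p\beta_ju_i^j\Big)^2. \tag{1.1}$$

It is defined when at least $p+1$ distinct design points have positive weight, and only such bandwidths are considered. Its $\nu$th coefficient $\hat\beta_{p,\nu}=\sum_i\ell_iY_i$ estimates $m^{(\nu)}(x_0)/\nu!$.

Let $\mathcal P_p$ be the space of polynomials of degree at most $p$, and let $\Lambda T$ be the coefficient of the $\nu$th power in a polynomial $T$. The vector $\ell$ is the only one of the form $\ell_i=w_iQ(u_i)$, $Q\in\mathcal P_p$, for which

$$\sum_i\ell_iT(u_i)=\Lambda T\qquad\text{for all }T\in\mathcal P_p. \tag{1.2}$$

Equivalently (see Bos and Šalkauskas (1989)),

$$\ell\ \text{ minimizes }\sum_{w_i>0}\ell_i^2/w_i\ \text{ subject to (1.2) and to }\ell_i=0\text{ where }w_i=0. \tag{1.3}$$

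Fan, Gijbels, Hu and Huang (1994) argued that a bandwidth should be optimal for the covariate values actually observed. They defined the ideal bandwidth through the exact conditional bias and variance, and studied the selector of Fan and Gijbels (1995), which estimates these two quantities. Asymptotically one quantity increases with $h$ and the other decreases. The conditional viewpoint raises a question that the asymptotics leave open: *for the observed design, does more smoothing really trade variance for bias?*

For the uniform kernel the variance part is classical. By the Gauss–Markov theorem the variance is nonincreasing in $h$ and nondecreasing in $p$. Other kernels do not give the minimum variance fit, so that argument is not available for them.

The closest earlier work is Seifert and Gasser (1996). They showed that the conditional variance has no upper bound and traced its irregular behavior to sparse or skew designs. That the variance can behave irregularly is therefore not new. The growth of the asymptotic variance with $p$ was evaluated for standard kernels in Fan and Gijbels (1996, Section 3.3), and the choice of order at a boundary was studied by Pei, Lee, Card and Weber (2022). Sidorenko and Riedel (1993) characterized local polynomial weights by their sign changes. We have not found a monotonicity theorem for the exact variance that covers general kernels and orders, or a description of the kernels for which one can hold.

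This paper provides both. The main tool is an extension of Chebyshev's covariance inequality to residuals from polynomial regression. Its proof uses an interlacing property related to Markov's theorem on the zeros of orthogonal polynomials (Szegő (1975, Section 6.12)).

Section 2 states the results, Section 3 applies them to bandwidth selection, and Section 4 gives the proofs.

# 2 Exact bias and variance, and main results

The conditional bias and variance of $\hat\beta_{p,\nu}$ are

$$B_{p,\nu}(h)=\sum_i\ell_im(X_i)-\frac{m^{(\nu)}(x_0)}{\nu!},\qquad V_{p,\nu}(h)=\sum_i\ell_i^2\sigma^2(X_i).$$

A design is *one-sided* if all $u_i\ge0$ or all $u_i\le0$. This is automatic at an endpoint of the support of $X$. A design is *symmetric* if $u$ and $-u$ always occur equally often among the $u_i$.

**Assumptions:**

(i) $K$ is even and nonnegative. On $(0,\infty)$ it is nonincreasing and left-continuous, and it tends to zero at infinity. It is normalized by $K(0)=K(0+)=1$.

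(ii) $\sigma^2(\cdot)$ is a positive constant $\sigma^2$.

(iii) $K(a/h)K(b/h')\ge K(b/h)K(a/h')$ whenever $0\le a<b$ and $0<h<h'$.

(iv) $m^{(p+1)}$ is continuous and does not change sign on an interval containing $x_0$ and the design.

Assumption (iii) is the monotone likelihood ratio property of the scale family of $K$. It holds when $\log K(e^t)$ is concave in $t$, and hence for every log-concave kernel satisfying (i). The uniform, triangular, Epanechnikov, biweight, tricube and Gaussian kernels are examples.

**Theorem 1.** *Let $0\le\nu\le p$, and assume (i) and (ii).*

*(a) Under (iii), $V_{p,\nu}(h)$ is nonincreasing in $h$ for every one-sided design and every symmetric design.*

*(b) Under (iii) and (iv), $|B_{p,\nu}(h)|$ is nondecreasing in $h$ for every one-sided design. If $p-\nu$ is odd, the same holds for every symmetric design.*

*(c) If $V_{p,\nu}(h)$ is nonincreasing in $h$ for every one-sided design, then (iii) holds.*

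**Remark 1.** In the setting of (b), the proof shows that the sign of the bias is determined by $p$, $\nu$, the type of design and the sign of $m^{(p+1)}$. Apply this to $L(x-x_0)^{p+1}/(p+1)!\pm m(x)$. It follows that the maximal absolute bias over $|m^{(p+1)}|\le L$ is attained at the monomial, and so is nondecreasing in $h$ as well. For the use of such maximal biases in inference, see Armstrong and Kolesár (2020).

The dependence on the order does not require (iii).

**Theorem 2.** *Let $0\le\nu\le p$, and assume (i) and (ii). For every one-sided or symmetric design, and every $h$ at which the fit of order $p+1$ is defined,*

$$V_{p+1,\nu}(h)\ \ge\ V_{p,\nu}(h)+\mathrm{Var}\big(\hat\beta_{p+1,\nu}-\hat\beta_{p,\nu}\big).$$

**Remark 2.** Let $S_p$ and $S_p^*$ have entries $\int u^{i+j}K(u)\,du$ and $\int u^{i+j}K^2(u)\,du$, $0\le i,j\le p$. The constant in the asymptotic variance is the $(\nu+1)$th diagonal element of $S_p^{-1}S_p^*S_p^{-1}$. Apply Theorem 2 with $h=1$ to the points $u=i/N$, $|i|\le N^2$, and let $N\to\infty$. The Riemann sums converge because $K$ is monotone. Thus the constant does not decrease from order $p$ to order $p+1$, for every kernel satisfying (i) with a finite moment of order $2p+2$. The same holds for the constants at an endpoint.

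**Remark 3.** In Theorems 1(a) and 2, Assumption (ii) can be weakened. The proofs need only that $\sigma^2(X_i)K(u_i/h')$ be a nonincreasing function of $|u_i|$, where $h'$ is the largest bandwidth considered.

Both theorems rest on the following lemma. Take points $0\le t_1<\dots<t_N$, with $N\ge p+1$, and masses $\mu_i>0$. Put $\langle F,G\rangle=\sum_i\mu_iF(t_i)G(t_i)$, and let $P$ be the orthogonal projection onto $\mathcal P_p$. Define $Q\in\mathcal P_p$ by

$$\langle Q,T\rangle=\Lambda T\qquad\text{for all }T\in\mathcal P_p. \tag{2.1}$$

**Lemma 1.** *If $f$ and $g$ are nondecreasing, then*

$$\big\langle (I-P)(gQ),\,(I-P)(fQ)\big\rangle\ge0. \tag{2.2}$$

*If moreover $M^{(p+1)}$ is continuous and nonnegative on $[0,t_N]$, then*

$$(-1)^{p-\nu}\big\langle M,(I-P)(fQ)\big\rangle\ge0,\qquad(-1)^{p-\nu}\Big\{\langle Q,M\rangle-\frac{M^{(\nu)}(0)}{\nu!}\Big\}\ge0. \tag{2.3}$$

For $p=0$, (2.2) is Chebyshev's inequality: two nondecreasing functions of a random variable have nonnegative covariance.

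We now turn to arbitrary designs. For $p=0$ the variance depends only on the $|u_i|$, so Theorem 1 settles its behavior. For $p=1$, three equally spaced points already give a different picture.

Take the design $\{-1,2,5\}$, with $x_0=0$, $\nu=0$ and $K(u)=(1-u^2)_+$. For $2<h\le5$ the weights are $\ell=(2/3,1/3,0)$. These are also the ordinary least squares weights for all three points, so they uniquely minimize the variance under (1.2). For $h>5$ they are not of the form $w_iQ(u_i)$, because $w_1\ne w_2$. Every $h>5$ therefore gives a strictly larger variance than $h=5$.

The next theorem identifies the kernels that avoid this. The restriction $\nu<p$ includes every case in which $p-\nu$ is odd. We do not treat $\nu=p\ge1$ on arbitrary designs.

**Theorem 3.** *Fix $0\le\nu<p$, and assume (i) and (ii).*

*(a) $V_{p,\nu}(h)$ is nonincreasing in $h$ for every design if and only if, for some $A>0$ and $\gamma>0$,*

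$$K(u)=1\{|u|\le A\}\qquad\text{or}\qquad K(u)=\frac1{1+|u/A|^{\gamma}}. \tag{2.4}$$

*(b) $V_{p+1,\nu}(h)\ge V_{p,\nu}(h)$ for all designs and bandwidths if and only if $K$ is uniform.*

*(c) There is no kernel for which $|B_{p,\nu}(h)|$ is nondecreasing in $h$ for every design, even when $m(x)=(x-x_0)^{p+1}$.*

For the usual continuous kernels, the failure in (a) is of unlimited size.

**Theorem 4.** *Fix $0\le\nu<p$, and assume (i) and (ii). Suppose that $K$ is continuous with compact support, or log-concave with unbounded support. Then*

$$\sup_{\text{designs}}\ \sup_{h<h'}\ \frac{V_{p,\nu}(h')}{V_{p,\nu}(h)}=\infty.$$

**Remark 4.** The supremum runs over all sample sizes, and it describes the worst case. The designs in the proof have repeated points, but ties are not essential. For continuous $K$, a strict inequality survives small displacements of the points.

The negative results come from an explicit formula. Suppose that the $u_i$ take exactly $p+2$ distinct values $v_1,\dots,v_{p+2}$, with multiplicities $n_1,\dots,n_{p+2}$. Put $\psi=1/K$ and

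$$r_i=\prod_{j\ne i}(v_i-v_j)^{-1},\qquad\pi_i=\frac{r_i^2}{n_i},\qquad\tau_i=\Lambda\prod_{j\ne i}(t-v_j),\qquad\tau(h)=\frac{\sum_i\pi_i\psi(v_i/h)\tau_i}{\sum_i\pi_i\psi(v_i/h)}.$$

If exactly one weight $K(v_i/h)$ vanishes, set $\tau(h)=\tau_i$.

**Lemma 2.** *For such a design, under (ii) and whenever the fits are defined,*

$$V_{p,\nu}(h)=\sigma^2\sum_i\pi_i\{\tau_i-\tau(h)\}^2,\qquad V_{p+1,\nu}(h)=\sigma^2\sum_i\pi_i\tau_i^2.$$

*If $m(x)=(x-x_0)^{p+1}$, then $B_{p,\nu}(h)=-\tau(h)$.*

# 3 Application to Bandwidth Selection

Assume (i) and (ii), and write $V_{p,\nu}(h)=\sigma^2v(h)$. Let $\mathcal H$ be a finite set of candidate bandwidths. The ideal bandwidth $h_{\nu,opt}$ is the smallest minimizer over $\mathcal H$ of

$$\mathrm{MSE}(h)=B_{p,\nu}^2(h)+\sigma^2v(h).$$

One expects noisier data to call for more smoothing. This expectation depends exactly on the monotonicity studied above.

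**Corollary 1.** *Suppose that (iii) holds and the design is one-sided or symmetric, or that $K$ is as in (2.4) and the design is arbitrary. Then $h_{\nu,opt}$ is nondecreasing in $\sigma$, for every $m$ and every $\mathcal H$.*

*Conversely, suppose that $x_0$ is not a design point and that $v(h)<v(h')$ for some $h<h'$. Take $\mathcal H=\{h,h'\}$. Then there is a polynomial $m$ for which $h_{\nu,opt}=h'$ when $\sigma$ is small and $h_{\nu,opt}=h$ when $\sigma$ is large.*

The selector $\hat h_\nu$ in Fan, Gijbels, Hu and Huang (1994) minimizes

$$\widehat{\mathrm{MSE}}(h)=\hat\beta_{p+1}^2B_*^2(h)+\hat\sigma^2v(h).$$

Here $B_*$ is the exact bias for $m(x)=(x-x_0)^{p+1}$, and $\hat\beta_{p+1}$ and $\hat\sigma^2$ are pilot estimates that do not depend on $h$. Take the smallest minimizer over $\mathcal H$. Under the conditions of the first part of Corollary 1, $\hat h_\nu$ is a nondecreasing function of $\hat\sigma^2/\hat\beta_{p+1}^2$.

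Under the kernel and design conditions of Theorem 1(b), we also have

$$\widehat{\mathrm{MSE}}(h)\ge\hat\beta_{p+1}^2B_*^2(h_1)+\hat\sigma^2v(h_2)\qquad\text{for }h_1\le h\le h_2.$$

Whole intervals of bandwidths can therefore be excluded by evaluating their endpoints. In particular, an upward search may stop once the estimated squared bias exceeds the smallest criterion value found so far. No larger bandwidth can do better.

These properties of $\hat h_\nu$ involve only the kernel and the design. They carry over to density estimation by smoothing the counts in equal bins. The bin centers form a one-sided design at either end of the interval. They form a symmetric design at any bin center, as long as the kernel window stays inside the interval.

A sharp regression discontinuity estimator is the difference of two one-sided fits. With a constant error variance on each side, its variance is thus nondecreasing in the order and, under (iii), nonincreasing in each bandwidth.

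# 4 Proofs

**Proof of Lemma 1.** We start with the second inequality in (2.3). The function $R=M-PM$ is orthogonal to $\mathcal P_p$. It has at least $p+1$ zeros in $[t_1,t_N]$, since otherwise a polynomial with the same sign changes would not be orthogonal to it. By Rolle's theorem, $R^{(\nu)}$ has distinct zeros $\xi_1,\dots,\xi_{p+1-\nu}\ge0$. The interpolation remainder formula gives

$$R^{(\nu)}(0)=\frac{M^{(p+1)}(\xi)}{(p+1-\nu)!}\prod_j(-\xi_j)$$

for some $\xi\in[0,t_N]$. The expression in braces in (2.3) equals $-R^{(\nu)}(0)/\nu!$, so it has the stated sign.

The other two inequalities are trivial if $N=p+1$. Assume from now on that $N\ge p+2$.

*Step 1: $Q$ has $p$ simple positive zeros.* Suppose that $Q$ changes sign at only $k<p$ points of $(0,\infty)$. Let $\Omega=\sum_j\Omega_jt^j$ be the monic polynomial with exactly these zeros. Its coefficients $\Omega_0,\dots,\Omega_k$ are nonzero and alternate in sign. Put $\Omega_{-1}=0$, and let

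$$T=\Omega\quad\text{if }\nu>k,\qquad T=(|\Omega_\nu|\,t+|\Omega_{\nu-1}|)\,\Omega\quad\text{if }\nu\le k.$$

Then $T\in\mathcal P_p$ and $\langle Q,T\rangle=\Lambda T=0$. As $QT$ keeps its sign on $[0,\infty)$, it vanishes at all the $t_i$. But its zeros in $[0,\infty)$ lie among the origin and the at most $p$ zeros of $Q$. This contradicts $N\ge p+2$.

Denote the zeros of $Q$ by $z_1<\dots<z_p$, and put $q=\prod_k(t-z_k)$ and $d=p-\nu$. Let $e_j$ be the $j$th elementary symmetric function of the zeros. Write $e_j^{(k)}$ and $e_j^{(kl)}$ for the same function with $z_k$, or $z_k$ and $z_l$, left out. These are zero when $j$ is out of range. Since $\Lambda q=(-1)^de_d$ and $\Lambda Q=\langle Q,Q\rangle>0$,

$$Q=(-1)^d\kappa q\quad\text{for some }\kappa>0. \tag{4.1}$$

*Step 2: the projection of $fq$.* By adding $\epsilon t$ to $f$ and letting $\epsilon\downarrow0$, we may assume that $f$ is strictly increasing on the $t_i$. Extend it to a continuous increasing bijection of $\mathbb R$. With $q_k=q/(t-z_k)$, we claim that

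$$P(fq)=c\,q+\sum_{k=1}^pc_kq_k,\qquad\text{where all }c_k>0. \tag{4.2}$$

By (2.1) and (4.1), and because $q_kq_l=q\cdot q/\{(t-z_k)(t-z_l)\}$ for $k\ne l$,

$$\kappa\langle q,q\rangle=e_d,\qquad\kappa\langle q,q_k\rangle=-e_{d-1}^{(k)},\qquad\kappa\langle q_k,q_l\rangle=e_{d-2}^{(kl)}.$$

Put $\alpha_k=e_{d-1}^{(k)}/e_d$ and $T_k=q_k+\alpha_kq$. The $T_k$ form a basis of the orthogonal complement of $q$ in $\mathcal P_p$. For $k\ne l$, the entries of their Gram matrix $\Gamma$ satisfy

$$\kappa e_d\Gamma_{kl}=e_de_{d-2}^{(kl)}-e_{d-1}^{(k)}e_{d-1}^{(l)}=e_d^{(kl)}e_{d-2}^{(kl)}-\big(e_{d-1}^{(kl)}\big)^2\le0.$$

The second equality follows by expanding in $z_k$ and $z_l$. The final inequality follows from Newton's inequalities.

Next, $T_k=\{1+\alpha_k(t-z_k)\}q_k$. The factor in braces is positive for $t>0$ and nonnegative at $t=0$, because $\alpha_k\ge0$ and $1-\alpha_kz_k=e_d^{(k)}/e_d\ge0$. Using $\langle q,T_k\rangle=0$, we get

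$$\langle fq,T_k\rangle=\sum_i\mu_i\{f(t_i)-f(z_k)\}(t_i-z_k)\{1+\alpha_k(t_i-z_k)\}q_k^2(t_i)>0.$$

The inequality is strict because some $t_i$ lies outside $\{0,z_1,\dots,z_p\}$.

Write $P(fq)=c_0q+\sum_kc_kT_k$ and $\mathbf c=(c_1,\dots,c_p)^T$. The last display says that all entries of $\Gamma\mathbf c$ are positive. Split $\mathbf c=\mathbf c_+-\mathbf c_-$ into positive and negative parts. These have disjoint supports, so

$$0\le\mathbf c_-^T\Gamma\mathbf c=\mathbf c_-^T\Gamma\mathbf c_+-\mathbf c_-^T\Gamma\mathbf c_-\le-\mathbf c_-^T\Gamma\mathbf c_-.$$

Hence $\mathbf c_-=0$, and then $\Gamma_{kk}c_k\ge(\Gamma\mathbf c)_k>0$. This proves (4.2).

*Step 3: the signs of the residual.* Let $\rho=fq-P(fq)$. By (4.2),

$$\frac{\rho(t)}{q(t)}=f(t)-c-\sum_k\frac{c_k}{t-z_k}.$$

The right side increases strictly from $-\infty$ to $\infty$ on each of the $p+1$ intervals into which the $z_k$ divide the line. Also $\rho(z_k)=-c_kq_k(z_k)\ne0$. So $\rho$ has exactly $p+1$ zeros, and they satisfy

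$$y_0<z_1<y_1<\dots<z_p<y_p.$$

Let $\omega=\prod_{k=0}^p(t-y_k)$ and $\omega_k=\omega/(t-y_k)$. On each of the $p+1$ intervals, $\omega/q$ also passes from negative to positive at $y_k$. Therefore

$$\rho(t)\,\omega(t)>0\quad\text{for }t\notin\{y_0,\dots,y_p\}. \tag{4.3}$$

If $y_0\le t_1$, then (4.3) and $N\ge p+2$ would give $\langle\rho,\omega_0\rangle>0$, although $\omega_0\in\mathcal P_p$. Hence $y_0>t_1$, and likewise $y_p<t_N$.

*Step 4: conclusion.* Lagrange interpolation gives $q=\sum_k\gamma_k\omega_k$, where $\gamma_k=q(y_k)/\omega'(y_k)$ is positive by the interlacing. Extend $g$ to a nondecreasing function on $\mathbb R$. Since $\langle\omega_k,\rho\rangle=0$,

$$\langle gq,\rho\rangle=\sum_{k=0}^p\gamma_k\sum_{i:\,t_i\ne y_k}\mu_i\,\frac{g(t_i)-g(y_k)}{t_i-y_k}\,\omega(t_i)\rho(t_i)\ge0.$$

With (4.1), this is (2.2).

Finally, let $T\in\mathcal P_p$ interpolate $M$ at $y_0,\dots,y_p$. Then $M(t)-T(t)=\omega(t)M^{(p+1)}(\xi_t)/(p+1)!$ for some $\xi_t\in[0,t_N]$. By (4.3), $\langle M,\rho\rangle=\langle M-T,\rho\rangle\ge0$. With (4.1), this is the first inequality in (2.3). □

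**Proof of Lemma 2.** By Lagrange's formula, $\sum_ir_i\tau_iT(v_i)=\Lambda T$ for $T\in\mathcal P_{p+1}$, and $\sum_ir_iT(v_i)$ is the coefficient of $t^{p+1}$ in $T$. Let $L_i$ be the total weight given to the observations at $v_i$. The solutions of (1.2) are thus

$$L_i=r_i(\tau_i-\tau),\qquad\tau\in\mathbb R,$$

and the fit of order $p+1$ has $\tau=0$. Tied observations receive equal weights, so the variance is $\sigma^2\sum_i\pi_i(\tau_i-\tau)^2$. The criterion in (1.3) is $\sum_i\pi_i\psi(v_i/h)(\tau_i-\tau)^2$, which is minimized at $\tau(h)$. A vanishing kernel weight at $v_i$ forces $\tau=\tau_i$. Lastly, $\sum_iL_iv_i^{p+1}=-\tau$. □

Two consequences of Lemma 2 will be used repeatedly. First, with $\bar\tau=\sum_i\pi_i\tau_i/\sum_i\pi_i$,

$$V_{p,\nu}(h)=\sigma^2\sum_i\pi_i(\tau_i-\bar\tau)^2+\sigma^2\{\tau(h)-\bar\tau\}^2\sum_i\pi_i. \tag{4.4}$$

Second, as the multiplicities vary, $\pi/\sum_i\pi_i$ runs through a dense subset of the simplex. For fixed points and bandwidths, the formulas of Lemma 2 are homogeneous in $\pi$ and continuous on the closed simplex. A weak inequality between them that holds for all designs therefore holds for every nonzero $\pi\ge0$. Likewise, a strict inequality at such a $\pi$ is realized by an actual design. We call $v_i$ *auxiliary* if we set $\pi_i=0$.

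**Proof of Theorem 1.** We first put both types of design in a common form. In this form there are points $t_i\ge0$, positive numbers $n_i$ that do not depend on $h$, and kernel weights $w_i$ that are nonincreasing in $t_i$. With $Q$ defined by (2.1) for the masses $\mu_i=n_iw_i$,

$$E\hat\beta_{p,\nu}=\sum_in_iw_iQ(t_i)M(t_i),\qquad V_{p,\nu}=\sigma^2\sum_in_i\{w_iQ(t_i)\}^2. \tag{4.5}$$

For a one-sided design, reflect about $x_0$ if necessary. Take the $t_i$ to be the distinct values of $u$, the $n_i$ their multiplicities, and $M(t)=m(x_0+t)$.

For a symmetric design, write $\nu=2\nu'+\delta$ with $\delta\in\{0,1\}$, and put $p'=\lfloor(p-\delta)/2\rfloor$. Take the $t_i$ to be the distinct values of $u^2$, omitting zero if $\delta=1$. Let $n_i$ be $t_i^\delta$ times the number of observations with $u^2=t_i$. Define $Q$ with $(p',\nu')$ in place of $(p,\nu)$. The weights $K(u/h)u^\delta Q(u^2)$ satisfy (1.2), by (2.1) for powers with the parity of $\nu$ and by symmetry for the others. They are therefore the weights of the fit, and (4.5) holds with

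$$u^\delta M(u^2)=\tfrac12\{m(x_0+u)+(-1)^\delta m(x_0-u)\}.$$

If $p-\nu$ is odd, then $p+1=2p'+2+\delta$. For a constant $C>0$ depending only on $p'$ and $\delta$,

$$\frac{M^{(\nu')}(0)}{\nu'!}=\frac{m^{(\nu)}(x_0)}{\nu!},\qquad M^{(p'+1)}(t)=C\int_{-1}^1m^{(p+1)}(x_0+s\sqrt t)\,(1-s^2)^{p'+\delta}\,ds.$$

For monomials the second identity is a beta integral. Both extend to general $m$ by polynomial approximation in $C^{p+1}$. So (iv) passes to $M$ with $p'$ in place of $p$. We now drop the primes on $p$ and $\nu$.

(a) Let $w$ and $w'$ be the kernel weights for $h<h'$, and discard the points with $w_i'=0$. By (iii), $R_i=w_i/w_i'$ is nonincreasing in $t_i$. For $0<s\le1$ put $w^s=(1-s)w+sw'$. Let $Q_s$, $P_s$ and $\langle\cdot,\cdot\rangle_s$ correspond to the masses $n_iw_i^s$. The function

$$f_s(t_i)=\frac{\partial}{\partial s}\log w_i^s=\frac{1-R_i}{s+(1-s)R_i}$$

is decreasing in $R_i$, and hence nondecreasing in $t_i$. Differentiating (2.1) gives $\partial_sQ_s=-P_s(f_sQ_s)$, so that

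$$\partial_s(w^sQ_s)=w^s\,(I-P_s)(f_sQ_s). \tag{4.6}$$

The derivative in $s$ of the variance in (4.5) is therefore

$$2\big\langle\sigma^2w^sQ_s,\,(I-P_s)(f_sQ_s)\big\rangle_s.$$

This is nonpositive by (2.2) with $g=-\sigma^2w^s$. Since the fit is defined at $h$, the polynomial $Q_s$ is continuous at $s=0$. Hence $V_{p,\nu}(h')\le V_{p,\nu}(h)$.

(b) We may assume that $M^{(p+1)}\ge0$. By (4.6), the derivative of the bias along the same path is $\langle M,(I-P_s)(f_sQ_s)\rangle_s$. By (2.3), $(-1)^{p-\nu}$ times the bias is nonnegative and nondecreasing in $s$.

(c) Condition (iii) is automatic if $a=0$ or $K(a/h)=0$. Otherwise use Lemma 2 with $v_1=a$, $v_2=b$, $\pi_1=\pi_2=1$, and $p$ auxiliary points in $(0,a)$. If $\Omega$ is the monic polynomial with the auxiliary points as zeros, then $\tau_1-\tau_2=(a-b)\Lambda\Omega\ne0$. With $R(h)=K(b/h)/K(a/h)\in[0,1]$,

$$|\tau(h)-\bar\tau|=\frac{|\tau_1-\tau_2|}2\cdot\frac{1-R(h)}{1+R(h)}.$$

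By (4.4), monotonicity of the variance forces $R(h')\ge R(h)$, which is (iii). □

**Proof of Theorem 2.** Use the form (4.5), keeping only the points of positive weight. For a symmetric design, raising $p$ by one either leaves the estimator unchanged or raises $p'$ by one. It is thus enough to compare consecutive orders in (4.5).

Take $f(t)=t$ in the proof of Lemma 1. Then $\rho=(I-P)(tq)$ is a monic polynomial of degree $p+1$, orthogonal to $\mathcal P_p$, with positive zeros $y_0,\dots,y_p$. So $\Lambda\rho$ has sign $(-1)^{p+1-\nu}$. By (4.1), the polynomial (2.1) for order $p+1$ is

$$Q+\frac{\Lambda\rho}{\langle\rho,\rho\rangle}\,\rho=Q-C\,(I-P)(tQ)\quad\text{for some }C>0.$$

Consequently, by (2.2),

$$\mathrm{Cov}\big(\hat\beta_{p,\nu},\,\hat\beta_{p+1,\nu}-\hat\beta_{p,\nu}\big)=C\big\langle-\sigma^2wQ,\,(I-P)(tQ)\big\rangle\ge0.$$

This is equivalent to the assertion. □

**Proof of Theorem 3.** *Sufficiency in (a) and (b).* This part holds for all $\nu\le p$. For the uniform kernel, (1.3) minimizes $\sum_i\ell_i^2$ over a set that grows with $h$ and shrinks with $p$.

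For the second kernel in (2.4), put $F=\sum_i\ell_i^2$ and $G=\sum_i|u_i/A|^\gamma\ell_i^2$. By (1.3), $\ell$ minimizes $h^\gamma F+G$ over a set that does not depend on $h$. If $(F,G)$ and $(F',G')$ belong to $h<h'$, then

$$h^\gamma F+G\le h^\gamma F'+G',\qquad h'^\gamma F'+G'\le h'^\gamma F+G.$$

Adding these inequalities gives $F'\le F$.

*A family of designs.* Let $0<a<b<c$. Take $(v_1,v_2,v_3)=(a,-b,c)$, together with $p-1$ distinct positive auxiliary points whose sum is less than $a$. Let $\Omega=\sum_j\Omega_jt^j$ be the monic polynomial with the auxiliary points as zeros, and put $\Omega_{-1}=0$.

Since $\nu\le p-1$, we have $\Omega_\nu\ne0$. The number $\xi=-\Omega_{\nu-1}/\Omega_\nu$ is a ratio $e_j/e_{j-1}$ of elementary symmetric functions of the auxiliary points. As $e_j\le e_1e_{j-1}$, we have $0\le\xi<a$. Moreover,

$$\Lambda\{(t-y)\Omega\}=-\Omega_\nu(y+\xi)\quad\text{for every }y. \tag{4.7}$$

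For $\{i,j,k\}=\{1,2,3\}$ we have $\tau_i-\tau_j=(v_i-v_j)\Lambda\{(t-v_k)\Omega\}$. Hence

$$\theta=\frac{\tau_3-\tau_1}{\tau_2-\tau_1}=\frac{(c-a)(b-\xi)}{(a+b)(c+\xi)}\quad\text{satisfies}\quad0<\theta<\frac{c-a}{c}. \tag{4.8}$$

An affine change of the $\tau_i$ only multiplies $V_{p,\nu}$ by a constant. We may therefore take $(\tau_1,\tau_2,\tau_3)=(0,1,\theta)$.

*Necessity in (a).* Suppose that the variance is nonincreasing for all designs. By (4.4),

$$\tau(1)=\bar\tau\quad\text{implies}\quad\tau(\lambda)=\bar\tau\ \text{ for all }\lambda>1. \tag{4.9}$$

Let $u^*=\sup\{u:K(u)>0\}$, and assume first that $u^*<\infty$. Given $0<a<b<u^*$ and $\lambda>1$, choose $c\in(u^*,\lambda u^*)$ and $(\pi_1,\pi_2,\pi_3)=(1-\theta,\theta,1)$. Then $\bar\tau=\theta$, and $\tau(1)=\theta$ because $K(c)=0$. By (4.9), $\tau(\lambda)=\theta$, which reduces to $\psi(a/\lambda)=\psi(b/\lambda)$. So $K$ is constant on $(0,u^*)$, and by (i) it is uniform.

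Now assume that $u^*=\infty$. For $0<a<b<c$ with $\psi(a)<\psi(c)$, put

$$s_1=\psi(c)-\psi(b),\qquad s_2=\psi(a)-\psi(c),\qquad s_3=\psi(b)-\psi(a).$$

Choose $\tau^*\in(\theta,1)$ and set $\pi_i=s_i/(\tau^*-\tau_i)\ge0$. The identities $\sum_is_i=0$ and $\sum_is_i\psi(v_i)=0$ say that $\bar\tau=\tau(1)=\tau^*$. By (4.9),

$$\sum_{i=1}^3s_i\psi(v_i/\lambda)=0\qquad\text{for all }\lambda>1.$$

This also holds trivially when $\psi(a)=\psi(c)$. Put $\chi=\psi-1$ and let $a\downarrow0$, to obtain

$$\chi(b/\lambda)\chi(c)=\chi(b)\chi(c/\lambda)\qquad\text{for }0<b<c,\ \lambda>1.$$

Since $\chi(c)\to\infty$, it follows that $\chi(b/\lambda)=\alpha(\lambda)\chi(b)$ for all $b>0$, with $\alpha(\lambda)>0$. The function $\alpha$ is monotone and satisfies $\alpha(\lambda\lambda')=\alpha(\lambda)\alpha(\lambda')$, so $\alpha(\lambda)=\lambda^{-\gamma}$. Thus $\chi(u)$ is a positive multiple of $u^\gamma$, and $\gamma>0$ because $\chi$ is unbounded. This is (2.4).

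*Necessity in (b), and (c).* Take $v_1=a$ and $v_2=-b$, where $0<a<b$ and $K(a)>K(b)$. Add $p$ distinct positive auxiliary points whose sum is less than $a$. Formula (4.7) remains valid for their polynomial $\Omega$, with $0\le\xi<a$. It shows that

$$\tau_1=\Omega_\nu(b-\xi)\qquad\text{and}\qquad\tau_2=-\Omega_\nu(a+\xi)$$

have opposite signs. With $\pi_i=1/|\tau_i|$ for $i=1,2$, we get $\bar\tau=0$ and $\tau(1)\ne0$.

As $h\to\infty$, $\tau(h)\to\bar\tau=0$. So $|\tau(h')|<|\tau(1)|$ for some $h'>1$, and Lemma 2 gives (c).

If $K$ is not uniform, we can arrange in addition that $K(b)>0$. The fit of order $p+1$ is then defined at $h=1$. Lemma 2 and (4.4) give $V_{p+1,\nu}(1)<V_{p,\nu}(1)$, which completes (b). □

**Proof of Theorem 4.** For each $\eta\in(0,1)$,

$$K(u)/K(\eta u)\to0\qquad\text{as }u\uparrow u^*. \tag{4.10}$$

For compact support this follows from continuity. For a log-concave kernel with unbounded support it follows from $K(\eta u)\ge K(u)^\eta$.

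Fix $\epsilon\in(0,1)$. By (4.10), choose $b<u^*$ such that $a=(1-\epsilon/2)b$ satisfies $K(b)\le\epsilon^2K(a)$. Choose $c\in(b,u^*)$ with $c\le(1+\epsilon/2)b$. Use the design leading to (4.8), normalized so that $(\tau_1,\tau_2,\tau_3)=(0,1,\theta)$. Then $\theta<\epsilon$. Take

$$(\pi_1,\pi_2,\pi_3)=\big(1,\ \epsilon^2,\ \epsilon^2K(c)/K(b)\big).$$

At $h'=1$, none of the three numbers $\pi_i\psi(v_i)$ exceeds the second. Hence $\tau(1)\ge1/3$, and

$$\sum_i\pi_i\{\tau_i-\tau(1)\}^2\ge1/9.$$

Now let $h\downarrow b/u^*$, read as $h\downarrow0$ if $u^*=\infty$. The fit remains defined, and $K(c/h)/K(b/h)\to0$. For compact support this ratio is eventually zero, and otherwise (4.10) applies. So $\tau(h)\to\theta$, and

$$\sum_i\pi_i\{\tau_i-\tau(h)\}^2\to\theta^2+\epsilon^2(1-\theta)^2<2\epsilon^2.$$

For some $h<1$ the variance ratio therefore exceeds $1/(18\epsilon^2)$. This strict inequality is realized by an actual design, and $\epsilon$ is arbitrary. □

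**Proof of Corollary 1.** In the first part, $v$ is nonincreasing by Theorem 1(a) or by the sufficiency part of the proof of Theorem 3. Let $\sigma_1<\sigma_2$, and let $h_1$ be the smallest minimizer for $\sigma_1$. For $h<h_1$ in $\mathcal H$,

$$\mathrm{MSE}_{\sigma_2}(h)-\mathrm{MSE}_{\sigma_2}(h_1)=\mathrm{MSE}_{\sigma_1}(h)-\mathrm{MSE}_{\sigma_1}(h_1)+(\sigma_2^2-\sigma_1^2)\{v(h)-v(h_1)\}>0.$$

So no such $h$ is a minimizer for $\sigma_2$.

For the converse, the weights at $h$ and $h'$ differ. Prescribe the values of $m$ at the design points so that the two estimators have different expectations. Then prescribe $m^{(\nu)}(x_0)$ so that $B_{p,\nu}(h')=0$. Hermite interpolation gives a polynomial with these properties, and for it $B_{p,\nu}(h)\ne0$. The difference

$$\mathrm{MSE}(h')-\mathrm{MSE}(h)=\sigma^2\{v(h')-v(h)\}-B_{p,\nu}^2(h)$$

is negative for small $\sigma$ and positive for large $\sigma$. □
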